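# Representations for LAD Estimators under Linear Process Errors without Smooth Innovations

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $y_i=z_i\beta+e_i$, $i=1,\dots,n$, be a linear model with a fixed number of regressors and largest leverage $d_n^2$, whose residuals form a linear process $e_i=\mu+\sum b_k\xi_{i-k}$ with median zero. We study the least absolute deviation (LAD) estimate of $\beta$ without mixing and without smoothness of the innovations $\xi_i$, which may be discrete. The marginal density of $e_i$ is assumed bounded, and positive and continuous at zero. If $E\xi_0^2<\infty$, $\sum|b_k|<\infty$ and $d_n\to0$, the estimate is asymptotically linear and normal. This follows from a covariance inequality for indicators of sums of independent variables.

Suppose further that the process is one-sided with $b_k=O(k^{-s})$, that $\xi_0$ has all moments, that the density is Hölder of order $1/2$ at zero, and that $d_n=O(n^{-\varepsilon})$. For $s>3/2$ the almost sure Bahadur remainder is $O(d_n^{1/2}(\log n)^{3/4})$, as for independent residuals. For $1<s<3/2$ it is $O(d_n^\kappa)$ for every $\kappa<(2s-2)/(2s-1)$. This critical exponent cannot be increased, even for the sample median with an infinitely differentiable marginal density.

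## 1. Introduction

In the linear model

$$y_i=z_i\beta+e_i,\qquad i=1,\dots,n,\tag{1}$$

the $z_i$ are known row vectors in $\mathbb R^p$ and $p$ is fixed. The residuals $e_i$ have a common distribution function $F$ with $F(0)=1/2$ and $F'(0)=f(0)>0$. A LAD estimate $\tilde\beta$ is any measurable minimizer of the sum of absolute deviations. Suppose that $S_n=\sum_{i\le n}z_i'z_i$ is nonsingular for large $n$, and put $x_i=z_iS_n^{-1/2}$, $d_n=\max_{i\le n}\|x_i\|$ and

$$R_n=2f(0)S_n^{1/2}(\tilde\beta-\beta)-\sum_{i=1}^n x_i'\operatorname{sign}e_i.\tag{2}$$

For the median of an independent sample $d_n=n^{-1/2}$, and $R_n$ has order $n^{-1/4}$ up to logarithms (Bahadur 1966; Kiefer 1967). Babu (1989) treated independent residuals and all designs with $d_n(\log n)^{1/2}\to0$. Under the local condition (7) below, he proved that

$$R_n=O\big(d_n^{1/2}(\log n)^{3/4}\big)\quad\text{with probability 1}.\tag{3}$$

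His second aim was to cover autoregressive and other linear processes

$$e_i=\mu+\sum_k b_k\xi_{i-k},\tag{4}$$

where the innovations $\xi_i$ are i.i.d. He reached them through strong mixing, using the theorem of Gorodetskii (1977), which needs a smooth innovation density. With geometric mixing, $d_n=O(n^{-1/3-\varepsilon})$ and a condition excluding ties, his remainder is $d_n^{1/4}$ times a power of $\log n$.

Smoothness of the innovations is a real restriction. If $e_i=e_{i-1}/3+\xi_i$ with $\xi_i$ uniform on $\{-1,0,1\}$, then $F$ is a uniform distribution. But $e_i$ determines the whole past, so the process is not strongly mixing (compare Andrews 1984). The condition on ties fails as well.

Later work on linear processes removed the mixing and kept the smoothness. Hesse (1990), Wu (2005) and Kulik (2007) for sample quantiles, and Wu (2007) for LAD regression, assume an innovation density. The empirical central limit theorem of Doukhan and Surgailis (1998) assumes polynomial decay of the characteristic function of $\xi_0$. When the innovations have a smooth density and all moments, Wu (2005) obtains Kiefer's order whenever $b_k=O(k^{-s})$ with $s>1$.

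When only $F$ is smooth, the usual method is to replace the remote past by an independent copy (see Dedecker and Prieur 2005). With finite variance, this bounds the covariance of two indicators at lag $m$ by $C(\sum_{k\ge m}b_k^2)^{1/3}$, which is summable for $s>2$. For sample quantiles, approximations of this kind give the remainder $n^{-1/4}(\log n)^{3/2}$ under geometric decay (Wu 2005). Under polynomial decay they give exponents smaller than $1/4$ (Wendler 2011).

This paper determines what smoothness of the innovations is needed for, when $F$ has a bounded density. It is not needed for asymptotic normality, where finite variance and $\sum|b_k|<\infty$ suffice. Under the moment, design and local conditions of Theorem 3, it is not needed for (3) when $s>3/2$. For $1<s<3/2$ it cannot simply be dropped, and we find the exponent that then replaces $1/2$ in (3).

## 2. Main Results

The dependence of $x_i$ on $n$ is suppressed. We have

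$$\sum_{i=1}^n x_i'x_i=I_p,\qquad n^{-1/2}\le d_n\le1,\tag{5}$$

and $\hat\beta=S_n^{1/2}(\tilde\beta-\beta)$ minimizes $\sum|e_i-x_i\alpha|$ over $\alpha\in\mathbb R^p$.

The residuals are always given by (4), with nondegenerate i.i.d. innovations and $\sum|b_k|<\infty$. If $\xi_0$ has a mean, we make it zero by changing $\mu$. The conditions $F(0)=1/2$ and $F'(0)=f(0)>0$ are always in force.

Two further conditions on $F$ are used. The first is that, for some $0<\eta\le1$,

$$|F(y)-F(x)|\le M|y-x|^\eta\quad\text{for all }x,y.\tag{6}$$

For $\eta=1$ this says that $F$ has a density bounded by $M$. The second is Babu's condition that $F$ has a derivative $f$ near zero, with

$$|f(y)-f(0)|\le C|y|^{1/2}\quad\text{for }y\text{ near }0.\tag{7}$$

The letters $C$ and $c$ denote positive constants that may change from line to line.

Our first result does not involve regression.

**Theorem 1.** *Let $0<\eta\le1$ and let $(X_k,Y_k)$ be independent pairs of random variables, with mean zero if $\eta>1/2$. Suppose that $\sigma_k^2=E|X_k|^{2\eta}$ and $\tau_k^2=E|Y_k|^{2\eta}$ are summable. If the distribution functions of $X=\sum X_k$ and $Y=\sum Y_k$ satisfy (6) with constants $M_1$ and $M_2$, then*

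$$\sup_{x,y}\big|P(X\le x,\,Y\le y)-P(X\le x)P(Y\le y)\big|\le576\,M_1M_2\sum_k\sigma_k\tau_k.\tag{8}$$

Suppose that $\eta=1$ and that $X,Y$ are linear forms with nonnegative coefficients in the same independent variables. Then the sum in (8) is $\operatorname{cov}(X,Y)$. The standard bound for associated variables with bounded densities is of order $\operatorname{cov}(X,Y)^{1/3}$ (Bagai and Prakasa Rao 1991). Inequality (8) has the first power, which is the true order for Gaussian variables.

**Theorem 2.** *Let the process (4) be one-sided or two-sided. Suppose that (6) holds, $E|\xi_0|^{2\eta}<\infty$, $\sum|b_k|^\eta<\infty$ and $d_n\to0$. Then $R_n\to0$ in probability. The covariance matrices $\Sigma_n$ of $\sum x_i'\operatorname{sign}e_i$ are bounded, and*

$$2f(0)S_n^{1/2}(\tilde\beta-\beta)\to N(0,\Sigma)$$

*in distribution along every subsequence on which $\Sigma_n\to\Sigma$.*

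**Corollary.** *Let $m_n$ be a median of $e_1,\dots,e_n$. If $E\xi_0^2<\infty$, $\sum|b_k|<\infty$ and $F$ has a bounded density, then $2f(0)\sqrt n\,m_n\to N(0,\sigma^2)$ in distribution, where the series $\sigma^2=\sum_{m\in\mathbb Z}\operatorname{cov}(\operatorname{sign}e_0,\operatorname{sign}e_m)$ converges absolutely.*

Summability of the coefficients cannot be dropped. For Gaussian innovations and square summable $b_k\ge0$ with $\sum b_k=\infty$, the series for $\sigma^2$ diverges.

We turn to strong representations. Put

$$\kappa(s)=\frac{2s-2}{2s-1}.$$

**Theorem 3.** *Let $b_k=0$ for $k<0$ and $b_k=O(k^{-s})$ for some $s>1$. Suppose that $\xi_0$ has moments of all orders, that $F$ has a bounded density and satisfies (7), and that $d_n=O(n^{-\varepsilon})$ for some $\varepsilon>0$.*

*(a) If $s>3/2$, then (3) holds. If also $Ee^{t|\xi_0|}<\infty$ for some $t>0$, the design condition can be weakened to $d_n(\log n)^{1/2}\to0$.*

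*(b) If $1<s\le3/2$, then $R_n=O(d_n^\kappa)$ with probability 1 for every $\kappa<\kappa(s)$.*

*(c) If $\liminf k^s|b_k|>0$, then (3) holds for any $s>1$. In this case $F$ automatically has bounded derivatives of all orders.*

**Theorem 4.** *Let $1<s<3/2$, $\mu=0$ and $P(\xi_0=\pm1)=1/2$. There is a one-sided process with coefficients $b_0\ge b_1\ge\dots>0$, $b_k=O(k^{-s})$, that has the following two properties.*

*(a) $F$ has a symmetric, compactly supported, infinitely differentiable density with $f(0)>0$.*

*(b) For the sample median ($p=1$, $z_i=1$) there is a sequence of sample sizes along which $P(|R_n|>d_n^\kappa)\to1$ for every $\kappa>\kappa(s)$.*

Since $\kappa(s)<1/2$ for $s<3/2$, the threshold in Theorem 3(a) and the critical exponent in Theorem 3(b) are both best possible. We do not decide whether (3) holds at $s=3/2$, and we make no claim that the power of $\log n$ is optimal. Heavy-tailed innovations with geometrically decaying coefficients are treated in Sect. 6.

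## 3. Proofs of Theorems 1 and 2

Write $Q(U,u)=\sup_xP(x\le U\le x+u)$ for the concentration function of $U$. The following elementary fact replaces smoothness of the innovations.

**Lemma 1.** *Let $U$ and $T$ be independent, and let the distribution function of $U+T$ satisfy (6). If $P(|T|\le t)\ge1/2$, then $Q(U,u)\le2M(u+2t)^\eta$. In particular,*

$$Q(U,u)\le2M\big(u^\eta+4E|T|^\eta\big).\tag{9}$$

*Proof.* By independence,

$$P(x\le U\le x+u)\,P(|T|\le t)\le P(x-t\le U+T\le x+u+t).$$

For (9), take $t^\eta=2E|T|^\eta$ and use Markov's inequality. ∎

*Proof of Theorem 1.* For every set $A$ of indices,

$$E\Big|\sum_{k\in A}X_k\Big|^{2\eta}\le2\sum_{k\in A}\sigma_k^2,\tag{10}$$

and likewise for the $Y_k$. This is subadditivity if $2\eta\le1$, and the inequality of von Bahr and Esseen (1965) otherwise. In particular, the series converge unconditionally in probability.

We use Lindeberg's replacement method, taking the summands in the order of the ratio $\sigma_k/\tau_k$. For $j\in\mathbb Z$, let class $j$ consist of the $k$ with $2^j\le\sigma_k/\tau_k<2^{j+1}$. Put $k$ in class $+\infty$ if $\tau_k=0$, and in class $-\infty$ if $\sigma_k=0<\tau_k$. Let $w_j$ be the sum of $\sigma_k\tau_k$ over class $j$, and put $w_j^*=\sum_{i\le j}2^{i-j}w_i$. Then

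$$\sum_{\text{classes}\,\le j}\sigma_k^2\le2^{j+1}w_j^*,\qquad\sum_{\text{class }j}\tau_k^2\le2^{-j}w_j^*,\qquad\sum_jw_j^*=2\sum_k\sigma_k\tau_k.$$

Let $\{(X_k',Y_k')\}$ be an independent copy of the family. Obtain $Y^{[j]}$ from $Y$ by replacing $Y_k$ with $Y_k'$ in all classes above $j$, and set $P_j=P(X\le x,Y^{[j]}\le y)$. As $j\to\infty$, $Y^{[j]}\to Y$ in probability. As $j\to-\infty$, $Y^{[j]}$ converges in probability to a copy of $Y$ independent of $X$. The law of $Y$ is continuous, so the difference in (8) equals $\sum_j(P_j-P_{j-1})$.

Fix $j$, and let $\bar X,\bar Y,\bar X',\bar Y'$ be the sums over class $j$. Write $X=U+\bar X+W$, where $U$ comes from the classes above $j$ and $W$ from those below. Write $Y^{[j]}=V+\bar Y$, so that $Y^{[j-1]}=V+\bar Y'$. Interchanging $(\bar X,\bar Y)$ and $(\bar X',\bar Y')$ preserves the joint law. Hence

$$2(P_j-P_{j-1})=E\Big[\big\{I(U+W+\bar X\le x)-I(U+W+\bar X'\le x)\big\}\big\{I(V+\bar Y\le y)-I(V+\bar Y'\le y)\big\}\Big].$$

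The variable $U$ is independent of all the others in this formula, because $V$ uses the copies in the classes above $j$. Also, $V$ is independent of the class $j$ variables. Integrating first over $U$ and then over $V$ gives

$$2|P_j-P_{j-1}|\le E\big[Q(U,|\bar X-\bar X'|)\,Q(V,|\bar Y-\bar Y'|)\big].\tag{11}$$

Apply (9) to $U$ with $T=W+\bar X$, and to $V$ with $T=\bar Y$. By (10), the two factors in (11) have $L^2$ norms at most $24M_1(2^jw_j^*)^{1/2}$ and $24M_2(2^{-j}w_j^*)^{1/2}$. Therefore $|P_j-P_{j-1}|\le288M_1M_2w_j^*$. Summing over $j$ gives (8). ∎

*Proof of Theorem 2.* Put $\gamma_m=\sum_k|b_kb_{k+m}|^\eta$, so that $\sum_m\gamma_m=(\sum_k|b_k|^\eta)^2<\infty$. By Theorem 1, for all intervals $J,J'$,

$$|\operatorname{cov}(I(e_i\in J),I(e_{i+m}\in J'))|\le\min\{C\gamma_m,\,P(e_i\in J)\}.$$

So if $P(e_i\in J_i)\le\delta$ for all $i$, then

$$\operatorname{var}\Big(\sum c_iI(e_i\in J_i)\Big)\le\Big(\sum c_i^2\Big)\sum_m\min(C\gamma_m,\delta).\tag{12}$$

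The last sum is bounded, and it tends to zero with $\delta$.

Define

$$\Psi_n(\alpha)=\sum x_i'\operatorname{sign}(e_i-x_i\alpha).$$

The vector $\Psi_n(0)$ has mean zero, and by (5) and (12) its covariance $\Sigma_n$ is bounded. Uniformly for bounded $\alpha$, the difference $\Psi_n(\alpha)-\Psi_n(0)$ has mean $-2f(0)\alpha+o(1)$ and, by (12), covariance $o(1)$. Since

$$H_n(\alpha):=\sum(|e_i-x_i\alpha|-|e_i|)=-\int_0^1\alpha'\Psi_n(t\alpha)\,dt,$$

we obtain $H_n(\alpha)+\alpha'\Psi_n(0)\to f(0)\|\alpha\|^2$ in probability for each $\alpha$.

We now use the convexity argument of Pollard (1991), in the form given by Hjort and Pollard (1993). Suppose that $H_n$ is convex, $W_n$ is bounded in probability, and $H_n(\alpha)+\alpha'W_n\to\lambda\|\alpha\|^2$ in probability for each $\alpha$, with $\lambda>0$. Then the minimizers of $H_n$ equal $W_n/(2\lambda)+o_P(1)$. This proves that $R_n\to0$ in probability.

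For normality, form $e_i^{(m)}$ from $e_i$ by replacing the $\xi_{i-k}$ with $|k|>m$ by independent copies, using a separate family of copies for each $i$. These variables are $2m$-dependent and have distribution function $F$. Put $D_i=\operatorname{sign}e_i-\operatorname{sign}e_i^{(m)}$. Then $\delta_m=ED_0^2\to0$, since $F$ is continuous. Theorem 1 applies to each of the four pairs occurring in $\operatorname{cov}(D_i,D_j)$, and gives

$$|\operatorname{cov}(D_i,D_j)|\le\min(C\gamma_{i-j},\delta_m).$$

Thus $E\|\sum x_i'D_i\|^2\to0$ as $m\to\infty$, uniformly in $n$.

For fixed $m$ and $t\in\mathbb R^p$, the cumulant of order $r\ge3$ of $\sum(x_it)\operatorname{sign}e_i^{(m)}$ is $O(\sum|x_it|^r)=O(d_n^{r-2})$. So its characteristic function differs by $o(1)$ from that of the centred normal law with the same variance. Letting $m\to\infty$ proves the theorem. The corollary is the case $\eta=1$, $x_i=n^{-1/2}$. ∎

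## 4. Proof of Theorem 3

The overall plan, consisting of an exponential bound, a covering of a ball, and convexity, is that of Babu (1989). The splitting by conditional expectations goes back to McLeish (1975), and was used for linear processes by Ho and Hsing (1997) and Wu (2005). Here Lemma 1 takes the place of their smoothness assumptions.

From now on the process is one-sided and $\mathcal F_i=\sigma(\xi_j:j\le i)$. Part (ii) of the next lemma is a blocked form of the inequality of Freedman (1975).

**Lemma 2.** *Let $K\ge1$, and let $Z_i$ be $\mathcal F_i$-measurable with $E(Z_i\mid\mathcal F_{i-K})=0$.*

*(i) For $q\ge2$, $\|\sum Z_i\|_q\le C_q(K\sum\|Z_i\|_q^2)^{1/2}$.*

*(ii) Suppose that $E(|Z_i|^r\mid\mathcal F_{i-K})\le\frac12r!\,v_ib^{r-2}$ for all integers $r\ge2$, where $v_i$ is $\mathcal F_{i-K}$-measurable. Then, for $V,x>0$,*

$$P\Big(\Big|\sum Z_i\Big|>2(KVx)^{1/2}+2Kbx,\ \sum v_i\le V\Big)\le2e^{-x}.$$

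*The hypothesis of (ii) holds if $|Z_i|\le b$ and $E(Z_i^2\mid\mathcal F_{i-K})\le v_i$.*

*Proof.* Within each residue class modulo $K$, the $Z_i$ are martingale differences. The Burkholder and Minkowski inequalities in each class, followed by the Cauchy–Schwarz inequality over the classes, give (i).

For $0<\lambda\le1/(2b)$ we have $E(\exp(\lambda Z_i-\lambda^2v_i)\mid\mathcal F_{i-K})\le1$. Multiplying within classes and using Hölder's inequality across them gives

$$E\exp\Big(K^{-1}\sum(\lambda Z_i-\lambda^2v_i)\Big)\le1.$$

So $\sum Z_i\le\lambda\sum v_i+Kx/\lambda$ outside an event of probability $e^{-x}$. Take $\lambda=\min\{(Kx/V)^{1/2},1/(2b)\}$, and repeat with $-Z_i$. ∎

Put $L=\log n$ and $h=d_nL^{1/2}$. The letters $K$ and $m$ now range over $\{0,1,2,4,8,\dots\}$, and $K^+$ is the successor of $K$ in this set. Write

$$e_i=U_{iK}+T_{iK},\qquad T_{iK}=\sum_{k\ge K}b_k\xi_{i-k}.$$

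With Sect. 6 in view, we prove Lemmas 3–5 under (6), (7) and the condition that, for some $a>1/2$ and every $q\ge2$,

$$\big\|\min(1,|T_{0K}|^\eta)\big\|_q\le C_q(K^+)^{-a}.\tag{13}$$

In Theorem 3 this holds with $\eta=1$ and $a=s-1/2$, by Lemma 2(i). We also assume one of the following:

- (A) $d_n=O(n^{-\varepsilon})$;
- (B) $\eta=1$, $b_k=O(k^{-s})$ with $a=s-1/2>1$, $\xi_0$ has an exponential moment, and $h\to0$.

Lemma 1, Markov's inequality and (13) give

$$Q(U_{iK},u)\le C\big(u^\eta+(K^+)^{-a}\big).\tag{14}$$

Call weights $c_1,\dots,c_n$ *admissible* if $\sum c_i^2\le1$ and $|c_i|\le d_n$. For such weights and for intervals $J_i$, possibly unbounded, define

$$\pi_{iK}=P(e_i\in J_i\mid\mathcal F_{i-K}),\qquad\Delta_{iK}=\pi_{iK}-\pi_{iK^+},\qquad G_K=\sum_ic_i\Delta_{iK}.$$

Lemma 2 applies to $G_K$, with $K^+$ in place of $K$. By the zero–one law $\pi_{iK}\to P(e_i\in J_i)$, so

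$$\sum_ic_i\big(\pi_{im}-P(e_i\in J_i)\big)=\sum_{K\ge m}G_K.\tag{15}$$

We have $\pi_{iK}=\psi(T_{iK})$, where $\psi(t)=P(U_{iK}+t\in J_i)$, and $|\psi(t)-\psi(t')|\le2Q(U_{iK},|t-t'|)$. Moreover, $\Delta_{iK}$ equals $\psi(T_{iK})-\psi(T_{iK^+})$ minus its conditional mean given $\mathcal F_{i-K^+}$. Hence

$$|\Delta_{iK}|\le CV_{iK},\qquad V_{iK}=(K^+)^{-a}+\min\big(1,|T_{iK}-T_{iK^+}|^\eta\big).\tag{16}$$

The variable $V_{iK}$ is independent of $\mathcal F_{i-K^+}$, and $\|V_{iK}\|_q\le C_q(K^+)^{-a}$.

We write $Z=O^*(r)$ if, for every $k$, there is an $A$ such that $P(|Z|>Ar)\le An^{-k}$ for large $n$. This is required uniformly in the weights, the intervals and the indices $K,m$.

**Lemma 3.** *Let $m\ge1$. For every $\delta>0$,*

$$\sum_{K\ge m}G_K=O^*(n^\delta m^{1/2-a}).$$

*In case (B), this sum is also $O^*(m^{1/2-a}L^{1/2}+m^{1-a}d_nL)$.*

*Proof.* By (16) and Lemma 2(i), the sum has $L^q$ norm at most $C_qm^{1/2-a}$. Markov's inequality with large $q$ gives the first assertion.

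In case (B), $Ee^{t\xi_0}\le e^{Ct^2}$ for small $|t|$, so $E\exp(cK^aV_{iK})\le C$. Thus Lemma 2(ii) applies to $G_K$ with $v_i=Cc_i^2K^{-2a}$ and $b=Cd_nK^{-a}$. For $K=2^jm$ take $x=kL+j$. Since $a>1$, summing the bounds and the exceptional probabilities over $j\ge0$ gives the second assertion. ∎

Let $m_1$ be the power of two with $m_1\le1/h<2m_1$.

**Lemma 4.** *For every $m$, the sum (15) is $O^*(L^{1/2})$.*

*Proof.* For $K<m_1$, use Lemma 2(ii) with $b=d_n$ and, by (16), $v_i=Cc_i^2(K^+)^{-2a}$. This gives

$$G_K=O^*\big((K^+)^{1/2-a}L^{1/2}+K^+d_nL\big).$$

There are $O(L)$ such $K$, and the bounds add up to $O(L^{1/2}+m_1d_nL)=O(L^{1/2})$. The sum over $K\ge\max(m,m_1)$ is $O^*(L^{1/2})$ by Lemma 3. In case (A), this uses $m_1\ge n^{\varepsilon/2}$ and a small $\delta$. ∎

**Lemma 5.** *Fix $B>0$. Let $J_i\subset[-Bh,Bh]$ for all $i$, and let $m\le n$. Put $Q_K=Q(U_{0K},2Bh)$ and $\Gamma=\sum_{K<m}(K^+Q_K)^{1/2}$. Then*

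$$\sum_{K<m}G_K=O^*\big(\Gamma(hL)^{1/2}+\Gamma^2d_nL\big).$$

*Proof.* Since $0\le\pi_{iK}\le Q_K$, we have

$$|\Delta_{iK}|\le Q_K,\qquad E(\Delta_{iK}^2\mid\mathcal F_{i-K^+})\le Q_K\pi_{iK^+}.$$

The weights $c_i^2/d_n$ are admissible, and $P(e_i\in J_i)\le Ch$ by (7). Lemma 4 therefore gives

$$\sum c_i^2\pi_{iK^+}\le Ch+d_nO^*(L^{1/2})=O^*(h).$$

Lemma 2(ii) now yields $G_K=O^*\big((K^+Q_KhL)^{1/2}+K^+Q_Kd_nL\big)$. Sum over $K<m$. ∎

In parts (a) and (c) of Theorem 3, let $r_n=(hL)^{1/2}=d_n^{1/2}L^{3/4}$. In part (b), let $r_n=d_n^\kappa$, where we may suppose $\kappa>0$. In all cases $d_nL\le(hL)^{1/2}\le r_n=o(L^{1/2})$ for large $n$.

**Lemma 6.** *Under the hypotheses of Theorem 3, if $J_i\subset[-Bh,Bh]$ for all $i$, then*

$$\sum c_i\big(I(e_i\in J_i)-P(e_i\in J_i)\big)=O^*(r_n).\tag{17}$$

*Proof.* The left side is $\sum_KG_K$. We split it at a suitable $m$.

(a) Take $m=m_1$. By (14),

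$$\Gamma\le C(mh)^{1/2}+C\sum_K(K^+)^{(1-a)/2}\le C,$$

so Lemma 5 handles $K<m$. Since $m^{1/2-a}\le Ch^{a-1/2}$ and $a>1$, Lemma 3 handles $K\ge m$, in case (A) as well as in case (B).

(b) Take $m\le h^{-1/a}<2m$, so that $m\le n$ by (5). Note that $\kappa(s)=1-1/(2a)$. For $K<m$ we have $Q_K\le C(K^+)^{-a}$. Hence

$$\Gamma h^{1/2}\le CLm^{(1-a)/2}h^{1/2}\le CLh^{\kappa(s)},\qquad m^{1/2-a}\le Ch^{\kappa(s)}.$$

Lemmas 3 and 5 give the bound $O^*(n^\delta h^{\kappa(s)})$ for every $\delta>0$. This suffices because $d_n=O(n^{-\varepsilon})$.

(c) We have $|E\exp(\sqrt{-1}\,u\xi_0)|\le e^{-cu^2}$ for small $|u|$. For $|t|\ge1$ put $k_1=\lceil C_1|t|^{1/s}\rceil$, with $C_1$ large. In the characteristic function of $e_0$ at $t$, the factors with $k_1\le k<2k_1$ have a product of modulus at most $\exp(-c|t|^{1/s})$. This proves the assertion about the derivatives of $F$.

The same factors occur in the characteristic function of $U_{0K}$ when $1\le|t|\le c_1K^s$, for a small constant $c_1$. Let $V$ be an independent integrable variable whose characteristic function vanishes outside $[-1,1]$. By Fourier inversion, $U_{0K}+V/(c_1K^s)$ has a density that is bounded together with its derivative, uniformly in $K\ge1$. Lemma 1 gives

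$$Q(U_{0K},u)\le C(u+K^{-s}).$$

Thus $\Gamma\le C$ for $m=m_1$, and Lemma 5 handles $K<m_1$.

Adding $V/(c_1K^s)$ to $U_{0K}$ changes the probability of any interval by at most $2EQ(U_{0K},|V|/(c_1K^s))\le CK^{-s}$. Consequently

$$|\psi(t)-\psi(t')|\le C(K^{-s}+h|t-t'|),\qquad\|\Delta_{iK}\|_q\le C_q(K^{-s}+hK^{1/2-s}).$$

By Lemma 2(i), $\|\sum_{K\ge m_1}G_K\|_q\le C_qh^{s-1/2}$. Since $s>1$ and $h=O(n^{-\varepsilon/2})$, Markov's inequality completes the proof. ∎

*Proof of Theorem 3.* Each coordinate of the $x_i$ gives admissible weights, and admissibility is unaffected by changes of sign. By Lemma 4 and the Borel–Cantelli lemma, there is a constant $A$ such that, with probability 1, $\|\Psi_n(0)\|\le AL^{1/2}$ for large $n$. Put $B=A/f(0)$.

Cover the ball $\|\alpha\|\le BL^{1/2}$ by $O(n^{2p})$ balls of radius $1/n$ centred in it. At a centre $\alpha_0$ we have, almost surely,

$$\operatorname{sign}(e_i-x_i\alpha_0)-\operatorname{sign}e_i=-2\operatorname{sign}(x_i\alpha_0)\,I(e_i\text{ lies between }0\text{ and }x_i\alpha_0).$$

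So (17) applies to each coordinate of $\Psi_n(\alpha_0)-\Psi_n(0)$. By (5) and (7), the mean of this vector is

$$-2f(0)\alpha_0+O\Big(\sum\|x_i\||x_i\alpha_0|^{3/2}\Big)=-2f(0)\alpha_0+O\big((hL)^{1/2}\big).$$

If $\|\alpha-\alpha_0\|\le1/n$, then

$$|\operatorname{sign}(e_i-x_i\alpha)-\operatorname{sign}(e_i-x_i\alpha_0)|+I(e_i=x_i\alpha)\le3I(|e_i-x_i\alpha_0|\le1/n).$$

An admissibly weighted sum of the last indicators has mean $O(n^{-1/2})$, and (17) applies to it with $B+1$ in place of $B$. The Borel–Cantelli lemma now gives, with probability 1,

$$\sup_{\|\alpha\|\le BL^{1/2}}\Big\{\|\Psi_n(\alpha)-\Psi_n(0)+2f(0)\alpha\|+\sum\|x_i\|I(e_i=x_i\alpha)\Big\}=O(r_n).\tag{18}$$

It follows that $\alpha'\Psi_n(\alpha)<0$ on the sphere $\|\alpha\|=BL^{1/2}$ for large $n$. Since $-\Psi_n(\alpha)$ is a subgradient of the convex function $H_n$, every minimizer $\hat\beta$ lies in the ball. Zero is a subgradient at $\hat\beta$, so

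$$\|\Psi_n(\hat\beta)\|\le\sum\|x_i\|I(e_i=x_i\hat\beta).$$

Taking $\alpha=\hat\beta$ in (18) gives $R_n=O(r_n)$. ∎

## 5. Proof of Theorem 4

In the example, the recent innovations place $e_i$ on a lattice, and a long run of equal coefficients shifts this lattice slowly in time. The shift smooths $F$, but the empirical distribution function retains an oscillation with the period of the lattice.

For a large integer $l$, put

$$g=\Big\lfloor\frac{l-\sqrt l}{2s-1}\Big\rfloor,\qquad\tau=2^{-l},\qquad\nu=2^g,\qquad\omega=\tau/\nu,\qquad N=2l^2\nu^2.$$

Then $1\le g\le l$ and $\omega\le N^{-s}$. In particular, $N\omega\to0$ as $l\to\infty$. Choose large integers $l_1<l_2<\cdots$ increasing so fast that the corresponding quantities satisfy

$$l_{j+1}>2l_j,\qquad\sum_{i<j}N_i\le l_j,\qquad\sum_{i>j}N_i\omega_i\le\omega_j.$$

Call an integer $v\ge1$ *exceptional* if $l_j<v\le l_j+g_j$ for some $j$. Let $b_0\ge b_1\ge\cdots$ list the value $2^{-v}$ exactly $2v^2$ times for each nonexceptional $v$, and the value $\omega_j$ exactly $N_j$ times for each $j$. The number of coefficients that are at least $2^{-v}$ is $O(v^3+2^{v/s})$. Hence $b_k=O(k^{-s})$.

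We drop the index $j$ and take all limits as $j\to\infty$. Let $H$ be the number of coefficients that are at least $\tau$, so that $H=O(l^3)$. Put

$$U_i=\sum_{k<H}b_k\xi_{i-k},\qquad V_i=\frac12\sum_{k=H}^{H+N-1}\xi_{i-k},\qquad e_i^*=U_i+2\omega V_i.$$

All multiplicities are even, so $U_i\in2\tau\mathbb Z$, $V_i\in\mathbb Z$ and $e_i^*\in2\omega\mathbb Z$. Also $|e_i-e_i^*|\le\zeta$, where $\zeta=\sum_{k\ge H+N}b_k=O(l^2\omega)$.

The sample sizes are $n=\tau^{-2}$, for which $d_n=\tau$. With $\rho=\tau\nu$ we have

$$\rho=\tau^{\kappa(s)+o(1)},\qquad1/\nu=\tau^{1-\kappa(s)+o(1)},\qquad0<\kappa(s)<1/2.\tag{19}$$

Thus $1/\nu$ and $\tau^{1/2}$ remain $o(\rho)$ after multiplication by any power of $l$.

**Lemma 7.** *Assertion (a) of Theorem 4 holds. Moreover, uniformly for $y\in2\tau\mathbb Z$, we have $P(U_0=y)\le C\tau$ and*

$$P(U_0=y)=2\tau f(0)+O\big(\tau(y^2+l^2\tau^2)\big).\tag{20}$$

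*Proof.* The characteristic function $\phi(t)=\prod\cos(b_kt)$ of $e_0$ is nonnegative. For $|t|\ge2$, choose $v$ with $1/2<2^{-v}|t|\le1$. We claim that $\phi(t)\le e^{-v^2/4}$.

Recall that $0\le\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$. If $v$ is nonexceptional, the $2v^2$ factors $\cos(2^{-v}t)$ give the claim. If $l_i<v\le l_i+g_i$, then $\omega_i|t|\le1\le\tau_i|t|$. In that case the $N_i$ factors $\cos(\omega_it)$ have product at most $\exp(-l_i^2\tau_i^2t^2)\le e^{-v^2/4}$.

So $\phi$ decays faster than any power. Hence $f$ is infinitely differentiable and $f(0)=(2\pi)^{-1}\int\phi>0$. Symmetry and compact support are clear.

The characteristic function $\phi_U$ of $U_0$ satisfies the same bound for $2\le|t|\le\pi/(2\tau)$. For $|t|\le1/\tau$ it contains the factors used above, and for larger $|t|$ we use $\cos(\tau t)^{2l^2}\le e^{-l^2}$. Now

$$P(U_0=y)=\frac\tau\pi\int_{|t|\le\pi/(2\tau)}\phi_U(t)\cos(ty)\,dt,$$

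and

$$|\phi_U(t)\cos(ty)-\phi(t)|\le\tfrac12t^2\phi_U(t)\big(y^2+\operatorname{var}(e_0-U_0)\big).$$

Since $\operatorname{var}(e_0-U_0)\le N\omega^2+\zeta^2=O(l^2\tau^2)$, both estimates follow. ∎

Let $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$. For nonzero integers $r$ with $-\nu/2<r\le\nu/2$, define

$$A_r=\frac1{\nu\sqrt n}\sum_{i=1}^n\chi(rV_i/\nu),\qquad w_r(u)=\frac1\nu\sum_{0<k\le u\nu}\chi(-rk/\nu),\qquad D_n(u)=\sum_rA_rw_r(u).$$

For $u<0$, the sum defining $w_r$ means minus the sum over $u\nu<k\le0$. We have $|w_r(u)|\le1/(2|r|)$. For fixed $r$, $w_r(u)\to\int_0^u\chi(-rt)\,dt$ uniformly in $u$.

Direct computation gives

$$E\chi\big(r(V_i-V_{i'})/\nu\big)=\cos(\pi r/\nu)^{2\min(|i-i'|,N)},\qquad|\cos(\pi r/\nu)|^N\le e^{-4l^2}.$$

Summing the geometric series and using $\nu^2/n=\rho^2\to0$, we obtain

$$E|A_r|^2\le r^{-2}\ \text{ for all }r\text{ and large }l,\qquad E|A_1|^2\to2/\pi^2.\tag{21}$$

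In particular, the terms with $|r|>R$ contribute at most $1/R$ to $E\sup_u|D_n(u)|$. It follows that

$$\sup_{|u-u'|\le\delta_n}|D_n(u)-D_n(u')|\to0\ \text{ in probability whenever }\delta_n\to0.\tag{22}$$

**Lemma 8.** *Let $m_n$ be any sample median and let $u_n=m_n/(2\tau)$. Then*

$$R_n=-4f(0)\rho D_n(u_n)+o_P(\rho).$$

*Proof.* Let $F_n$ and $F_n^*$ be the empirical distribution functions of the $e_i$ and of the $e_i^*$. We first show that, uniformly for bounded $u$,

$$\sqrt n\big(F_n^*(2\tau u)-F_n^*(0)\big)=2f(0)\big(u+\rho D_n(u)\big)+o_P(\rho).\tag{23}$$

Since $e_i^*\in2\omega\mathbb Z$, only $O(\nu)$ intervals $J$ are involved, each of length $O(\tau)$. By Lemma 7, $P(e_i^*\in J\mid\mathcal F_{i-H})\le C\tau$. Apply Lemma 2(ii) with $K=H$, $b=\tau$, $V=C\tau$ and $x=l^2$. It shows that replacing $I(e_i^*\in J)$ by this conditional probability changes the left side of (23) by

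$$O_P\big(l(H\tau)^{1/2}+l^2H\tau\big)=o_P(\rho),$$

simultaneously for all these intervals.

For integers $k=O(\nu)$, (20) gives

$$P(e_i^*=2\omega k\mid\mathcal F_{i-H})=I(V_i\equiv k\bmod\nu)\big\{2\tau f(0)+O\big(\tau(\omega^2V_i^2+l^2\tau^2)\big)\big\}.$$

For each $i$, only boundedly many $k$ contribute. So the error terms contribute $O_P(\sqrt n\,l^2\tau^3)=o_P(\rho)$ to (23). In the main term, substitute

$$I(V_i\equiv k\bmod\nu)=\nu^{-1}\Big(1+\sum_{r\ne0}\chi\big(r(V_i-k)/\nu\big)\Big)$$

and sum over $i$ and $k$. This gives (23), up to a rounding error $O(1/\nu)=o(\rho)$.

Next,

$$F_n^*(x-2\zeta)\le F_n(x-)\le F_n(x)\le F_n^*(x+\zeta),$$

and $\zeta/\tau=o(\rho)$. By (22), the expansion (23) therefore holds also for $\sqrt n(F_n(2\tau u)-F_n(0))$, and for the left limits in $u$.

Put $Z_n=n^{-1/2}\sum\operatorname{sign}e_i$, which almost surely equals $2\sqrt n(1/2-F_n(0))$. By Theorem 2,

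$$u_n=Z_n/(4f(0))+o_P(1)\tag{24}$$

is bounded in probability. Since $F_n(m_n-)\le1/2\le F_n(m_n)$, the expansion gives

$$Z_n=4f(0)\big(u_n+\rho D_n(u_n)\big)+o_P(\rho).$$

Finally, $R_n=4f(0)u_n-Z_n$. ∎

**Lemma 9.** *For fixed $R$, the vectors $(Z_n,\operatorname{Re}A_1,\operatorname{Im}A_1,\dots,\operatorname{Re}A_R,\operatorname{Im}A_R)$ are tight, and every limit law is centred Gaussian. In the limit, the component $Z_n$ has variance $\sigma^2\ge1$. The component $\operatorname{Re}A_1$ has variance $\pi^{-2}$ and is independent of all the others.*

*Proof.* By Theorem 2, $Z_n\to N(0,\sigma^2)$. The signs of the $e_i$ are increasing functions of independent variables, so their covariances are nonnegative and $\sigma^2\ge1$.

For fixed nonzero $r,r'$ with $r+r'\ne0$, both $E\chi(rV_i/\nu)$ and $E\chi((rV_i+r'V_{i'})/\nu)$ contain $N$ factors of modulus at most $\cos(\pi/\nu)$. Hence they have modulus at most $e^{-4l^2}$, so that $EA_r\to0$ and $EA_rA_{r'}\to0$. Since $A_{-r}=\bar A_r$, (21) shows that $\operatorname{Re}A_1$ has limiting variance $\pi^{-2}$. It is also asymptotically uncorrelated with $\operatorname{Im}A_1$ and with $A_2,\dots,A_R$.

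Divide $\{1,\dots,n\}$ alternately into gaps of length $H+N$ and blocks of length $B=\lceil(nN)^{1/2}\rceil$. The last piece may be shorter. Both $N/B$ and $B/n$ are $O(l\rho)$, and so tend to zero faster than any negative power of $l$.

Let $q=2$ or $4$, and let $I$ be a set of indices. Its contribution to $Z_n$ has $L^q$ norm at most $C(|I|/n)^{1/2}$, by (15), (16) and Lemma 2(i). Its centred contribution to $A_r$ has $L^q$ norm at most $Cl(|I|/n)^{1/2}$, by Lemma 2(i) with $K=H+N$. In particular, the gaps together contribute $o(1)$ in $L^2$.

Replace each block sum by its conditional expectation given the innovations indexed by that block and the preceding gap. This leaves the block sums of $A_r$ unchanged. Since $e_i^*$ is a function of these innovations and $E|\operatorname{sign}e_i-\operatorname{sign}e_i^*|\le C\zeta$, it changes $Z_n$ by $O(\sqrt n\,\zeta)=o(1)$ in $L^1$.

The resulting block vectors are independent, and the sum of their centred fourth moments is $O(l^4B/n)=o(1)$. By Lyapunov's theorem every limit law is Gaussian, with covariances given by the limits of the covariances of the approximating sums. Under $\xi\mapsto-\xi$, the approximation to $Z_n$ is odd and the approximation to $\operatorname{Re}A_1$ is even. So these two are uncorrelated, and the lemma follows. ∎

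*Proof of Theorem 4.* Part (a) is in Lemma 7. For part (b), let $D_n^R$ be the part of $D_n$ with $|r|\le R$. By (24) and Lemma 9, every limit in law of $D_n^R(u_n)$ has the form

$$\pi^{-1}\sin(2\pi u)\,W+Y.$$

Here $u$ is $N(0,\sigma^2/(16f(0)^2))$, and $W$ is $N(0,\pi^{-2})$ and independent of $(u,Y)$. Since $E\sup_u|D_n-D_n^R|\le1/R$,

$$\limsup P(|D_n(u_n)|\le\delta)\le E\min\big(1,C\delta/|\sin2\pi u|\big)+1/(R\delta),$$

with $C$ independent of $R$. Let $R\to\infty$ and then $\delta\to0$; the right side tends to zero. By Lemma 8, $P(|R_n|>\delta_n\rho)\to1$ for every sequence $\delta_n\to0$. By (19), $d_n^\kappa=o(\rho)$ whenever $\kappa>\kappa(s)$. ∎

## 6. Autoregressive Residuals

When the coefficients decay geometrically, as for causal ARMA processes, any positive moment is enough. For the simple autoregressive process, no global condition on $F$ is needed either.

**Theorem 5.** *Let $b_k=0$ for $k<0$ and $b_k=O(e^{-\lambda k})$ for some $\lambda>0$. Suppose that $E|\xi_0|^r<\infty$ for some $r>0$, that $d_n=O(n^{-\varepsilon})$, that (7) holds, and that (6) holds for some $\eta$. Then (3) holds. If $b_k=\theta^k$ with $0<|\theta|<1$, condition (6) is automatically satisfied for some $\eta$.*

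*Proof.* We may take $r\le\eta$. Then, for $q\ge2$,

$$E\min(1,|T_{0K}|^{\eta q})\le E|T_{0K}|^r\le Ce^{-\lambda rK},$$

so (13) holds for every $a$. Choose $a$ with $\eta(a-1/2)>1/2$, which implies $a>1$. Choose a power of two $m$ with $m\le h^{-\eta}<2m$. By (14), the quantity $\Gamma$ in Lemma 5 is bounded. Also $n^\delta m^{1/2-a}=O(h^{1/2})$ for small $\delta$. Lemmas 3 and 5 give (17) with $r_n=(hL)^{1/2}$. The proof of Theorem 3 used only (7), (17) and Lemma 4, so (3) follows.

Now let $b_k=\theta^k$. Since $\xi_0$ is nondegenerate, its law is a mixture

$$(1-w)\Lambda+\tfrac w2(\Lambda_0+\Lambda_1),\qquad w>0,$$

where $\Lambda_0$ and $\Lambda_1$ are carried by two subintervals of some $[-R,R]$ at distance $\delta>0$ from each other. Choose an integer $t$ with $2R|\theta|^t/(1-|\theta|^t)\le\delta/2$.

For $k=0,t,\dots,(N-1)t$, generate $\xi_{-k}$ as follows. With probability $1-w$, draw it from $\Lambda$. Otherwise call $k$ active, draw one candidate from each of $\Lambda_0$ and $\Lambda_1$, and choose between them by a fair coin. Condition on everything except the coins, including all the other innovations.

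By the choice of $t$, different outcomes of the coins give values of $e_0$ that are at least $\delta|\theta|^{(N-1)t}/2$ apart. So an interval of length $\delta|\theta|^{Nt}/2$ has conditional probability at most $2^{-J}$, where $J$ is the number of active indices. Therefore

$$Q(e_0,\delta|\theta|^{Nt}/2)\le E2^{-J}=(1-w/2)^N\quad\text{for all }N\ge1.$$

This implies (6) for some $\eta>0$. ∎

Thus, if $d_n=O(n^{-\varepsilon})$, the bound (3) for independent residuals holds for every stationary simple autoregressive process with $0<|\theta|<1$ whose innovations have some positive moment and whose marginal law satisfies Babu's conditions at zero. This includes the non-mixing example of Sect. 1.
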